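# Optimal asymmetric kernels under Hellinger loss for densities with bounded support

Claude

*Autonomous unpublished manuscript*

**Abstract**

Skew kernels fitted to the data have been proposed for reducing the boundary bias and the error of kernel density estimation. We determine how much asymmetry can gain under squared Hellinger loss for two classes of densities with bounded support in $R^d$. In both we find the exact asymptotic minimum of the loss, allowing a non-negative convolution kernel to be chosen after seeing the sample and the true density.

The first class consists of densities on a box, with a Lipschitz square root inside it and a boundary jump in each coordinate. Here the optimal product kernel is explicit. It needs at least $\{225(2-\sqrt2)/256\}^d\approx0.515^d$ times the sample size of the best symmetric product kernel, with equality exactly when each coordinate has a jump at one end only.

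The second class consists of densities with a twice continuously differentiable square root, and here all kernels are allowed. In one dimension the sharp factor is $2/\sqrt5$. In dimension $d$ the infimum of the factor lies between $d^{-(3/8+o(1))d}$ and $d^{-(1/4+o(1))d}$, and a skew-normal product kernel achieves the latter bound on a suitable density.

**Keywords:** Asymmetric kernels, Boundary bias, Fisher information, Hellinger distance, Kernel density estimation, Oracle lower bound.

## 1 Introduction

Density-based clustering reads groups off the level sets of a kernel density estimate (KDE), so its quality depends on that estimate (Azzalini and Torelli, 2007). Salehi et al (2024) replaced the usual symmetric kernel by a product of skew-normal (SN) or skew-t densities with fitted parameters. Their simulations indicate less weight outside a bounded support and a closer fit to skewed densities. It is natural to ask how large this gain can be made by a better kernel family or a better fitting rule.

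Under their criterion, the mean integrated squared error (MISE), a non-random asymmetric kernel gains nothing. Symmetrization replaces its Fourier transform by the real part, which increases neither the integrated squared bias nor the integrated variance (Cline, 1988). Accordingly, the classical optimal non-negative kernels are symmetric. They are the kernel of Epanechnikov (1969) for smooth densities and the Laplace kernel for densities with jumps (van Eeden, 1985; Cline and Hart, 1991).

The squared Hellinger distance is better suited to the effect that was observed, because it charges in full any mass placed outside the support. Moreover, taking the square root stabilizes the variance of a KDE and leaves its family of level sets unchanged. Kanazawa (1993) studied this loss for a fixed symmetric kernel, and Hall (1987) studied the related Kullback–Leibler loss. For $L_1$ loss, Devroye and Penrod (1984) gave lower bounds for fixed even kernels, and Devroye (1988) allowed the kernel to depend on the sample size. We know of no earlier result that minimizes Hellinger loss over kernels.

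Our goal is to carry out this minimization with exact constants. The lower bounds hold simultaneously for all kernels in the class considered, so they cover every rule for fitting slants, degrees of freedom and bandwidths.

Three borrowed tools are used:

- the variational formula for an $f$-divergence (see Nguyen et al, 2010);
- the Cauchy–Schwarz argument of Modica and Mortola (1977) for transition profiles;
- the integrations by parts used for Fisher information along the heat flow (McKean, 1966; Gianazza et al, 2009).

The last of these leads to a sharp bound of $3/5$ for the correlation of $f'/f$ and $f''/f$. Other inequalities for these scores are given by Bobkov (2024).

Section 2 introduces the setting and two lemmas. Section 3 treats densities with boundary jumps, and Section 4 treats smooth densities. Section 5 discusses what remains open. The longer proofs are collected in the Appendix.

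## 2 A KDE with an arbitrary fitted kernel

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $R^d$. A *kernel* is any probability density $K$ on $R^d$, with the bandwidth absorbed into it. It is *symmetric* if $K(-y)=K(y)$. The KDE and its loss are

$$\hat f_K(x)=\frac1n\sum_{i=1}^nK(x-X_i),\qquad L_n(K)=\int\Big(\sqrt{\hat f_K}-\sqrt f\Big)^2.\tag{1}$$

For a class $\mathcal K$ of kernels, put $L_n(\mathcal K)=\inf_{K\in\mathcal K}L_n(K)$, the infimum being taken separately for each sample. This is a random variable, since $L_n(K)$ is continuous in $K\in L_1$.

The estimator of Salehi et al (2024) is (1) with a data-dependent product kernel. In the SN case its factors are rescalings of $2\phi(z)\Phi(\lambda_jz)$.

Write $u=\sqrt f$ and $\Omega=\{f>0\}$. Throughout, $\Omega$ is bounded and open, with volume $|\Omega|$, and one of the following assumptions holds.

**(A1)** $\Omega=\prod_j(a_j,b_j)$ and $u$ is Lipschitz on $\Omega$. For every $j$, the boundary values $\alpha_j=f_j(a_j+)$ and $\beta_j=f_j(b_j-)$ of the $j$th marginal density satisfy $\alpha_j+\beta_j>0$.

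**(A2)** $u\in C^2(R^d)$.

Put $r=1$ under (A1) and $r=4$ under (A2), and set

$$h=\Big(\frac{|\Omega|}{4n}\Big)^{1/(d+r)},\qquad R(\kappa)=\int\kappa^2.\tag{2}$$

Limits in $n$ are taken with $f$ and $d$ fixed. Suppose that $h^{-r}L_n(\mathcal K)\to c$, and that the limit over the symmetric members of $\mathcal K$ is $c_0$. Then

$$e(f)=(c/c_0)^{(d+r)/r}\tag{3}$$

is the limiting ratio of the sample sizes at which the two classes have equal loss. A small value of $e(f)$ means a large gain from asymmetry.

Two functionals describe the bias. For $\alpha,\beta\ge0$ with $\alpha+\beta>0$, let

$$W_-(s)=\alpha s+\beta(1-\sqrt{1-s})^2,\qquad W_+(s)=\alpha(1-\sqrt s)^2+\beta(1-s).$$

For a univariate kernel $\kappa$ with distribution function $F$, define

$$B_{\alpha,\beta}(\kappa)=\int_{-\infty}^0W_-(F(t))\,dt+\int_0^\infty W_+(F(t))\,dt.\tag{4}$$

Under (A2), for a symmetric matrix $\Sigma$ and a vector $m$, define

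$$J(\Sigma,m)=\int_\Omega\frac{\{\operatorname{tr}(\Sigma\nabla^2f)-m^\top\nabla f\}^2}{f}.\tag{5}$$

To see that (5) is finite, let $w=|\nabla u|^2/u$ on $\Omega$ and $w=0$ elsewhere. If $C$ bounds the norm of $\nabla^2u$, then
$$0\le u(x-\nabla u(x)/C)\le u(x)-|\nabla u(x)|^2/(2C).$$
Hence $w\le2C$, which is Glaeser's inequality. It follows that $\nabla f/u$ and $\nabla^2f/u$ are bounded on $\Omega$. Outside $\Omega$ we have $\nabla u=0$, and therefore $\nabla^2u=0$ almost everywhere.

**Lemma 1** *Let $\kappa_n$ be kernels with $\kappa_n\to\kappa$ almost everywhere and $\kappa_n(z)\le Ce^{-|z|/C}$. Put $K_n=h^{-d}\kappa_n(\cdot/h)$.*

*(i) Under (A1), if every $\kappa_n$ equals the same product $\kappa(z)=\prod_j\kappa^{(j)}(z_j)$, then*
$$h^{-1}\mathrm EL_n(K_n)\to\sum_jB_{\alpha_j,\beta_j}(\kappa^{(j)})+\prod_jR(\kappa^{(j)}).$$

*(ii) Under (A2), if $\kappa_n$ has mean $hm/2+o(h)$ and $\kappa$ has covariance $\Sigma$, then*
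$$h^{-4}\mathrm EL_n(K_n)\to J(\Sigma,m)/16+R(\kappa).$$

The next lemma bounds the loss from below by an expression that is linear in the kernel. This is what allows the kernel to depend on the data without restriction.

**Lemma 2** *Assume (A1) or (A2). Let $q$ be a Lipschitz function with compact support. Let $\psi_n$ be bounded non-random functions such that $\psi_n\le1$ on $R^d$, $\psi_n\le1/2$ on $\Omega$, $\psi_n\to0$ uniformly on compact subsets of $\Omega$, and $\int f\psi_n^2=O(h^r)$. Put*

$$\Gamma_n(z)=h^{-r}\Big\{\frac1n\sum_i\psi_n(X_i+hz)-\int\psi_nf\Big\},\qquad Q_n=h^{-r}\int_\Omega\frac{f\psi_n^2}{1-\psi_n}.$$

*For each $\varepsilon>0$, with probability tending to one, every kernel $K$ satisfies*

$$h^{-r}L_n(K)\ge\int\{\Gamma_n(y/h)+2q(y/h)\}K(y)\,dy-Q_n-R(q)-\varepsilon.\tag{6}$$

**Proof** Both lemmas are proved in the Appendix.

## 3 Finding an optimal kernel at a boundary

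### 3.1 One-dimensional case

Stretching a kernel by a factor $c$ multiplies $B_{\alpha,\beta}$ by $c$ and divides $R$ by $c$. By Lemma 1, the shape should therefore minimize $B_{\alpha,\beta}R$. Put $W=\min(W_-,W_+)$. The Cauchy–Schwarz inequality gives

$$B_{\alpha,\beta}(\kappa)R(\kappa)\ge\int W(F)\int\kappa^2\ge\Big(\int_0^1\sqrt{W(s)}\,ds\Big)^2=:\Lambda(\alpha,\beta).\tag{7}$$

The function $W_-$ increases strictly from zero and $W_+$ decreases strictly to zero, so they cross at a single point $s_0\in(0,1)$. Let $\kappa_{\alpha,\beta}$ be the kernel with quantile function

$$F^{-1}(s)=\int_{s_0}^sW(v)^{-1/2}\,dv.\tag{8}$$

Then $F(0)=s_0$ and $F'=\sqrt{W(F)}$. Both inequalities in (7) become equalities, with $B_{\alpha,\beta}=R=\sqrt\Lambda$. This kernel is bounded and decays at least exponentially, because
$$\tfrac14\min(s,1-s)^2\le W(s)/(\alpha+\beta)\le\min(s,1-s).$$

For a single jump at the left end, take $(\alpha,\beta)=(1,0)$. Then $s_0=1/4$ and $\Lambda(1,0)=(1/12+1/6)^2=1/16$. Solving the differential equation gives

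$$\kappa_{1,0}(t)=\begin{cases}0,&t<-1,\\(1+t)/2,&-1\le t\le0,\\\text{the root }v\in(0,\tfrac12)\text{ of }ve^{-v}=\tfrac12e^{-(1+t)/2},&t>0.\end{cases}\tag{9}$$

Thus the optimal kernel sends one quarter of its mass towards the boundary and has an exponential tail on the other side.

Now let $\kappa$ be symmetric. Reflection gives $B_{\alpha,\beta}(\kappa)=B_{\beta,\alpha}(\kappa)$, so by linearity $B_{\alpha,\beta}(\kappa)=(\alpha+\beta)B_{1/2,1/2}(\kappa)$. Since $\kappa_{1/2,1/2}$ is symmetric, the minimum of $B_{\alpha,\beta}R$ over symmetric kernels is $(\alpha+\beta)\Lambda_0$, where

$$\Lambda_0=\Lambda(\tfrac12,\tfrac12)=\Big(2\int_0^{1/2}\sqrt{1-\sqrt{1-s}}\,ds\Big)^2=\frac{8(2+\sqrt2)}{225}.\tag{10}$$

For each $s$, $W(s)$ is concave in $(\alpha,\beta)$. Different points of the segment $\alpha+\beta=1$ give different functions $W$, since $W(s)=\alpha s+O(s^2)$ near zero. Hence $\sqrt\Lambda$ is strictly concave on that segment. It is also invariant under exchanging $\alpha$ and $\beta$, so

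$$\frac1{16}\le\frac{\Lambda(\alpha,\beta)}{\alpha+\beta}\le\Lambda_0.\tag{11}$$

Equality holds on the left exactly when $\alpha\beta=0$, and on the right exactly when $\alpha=\beta$.

#### 3.1.1 Comparison with the skew-normal kernel

The SN kernel with $\lambda=1$ has $F=\Phi^2$. Therefore
$$B_{1,0}=2\int_0^\infty(1-\Phi)^2=\frac{\sqrt2-1}{\sqrt\pi},$$
while $R=2\pi^{-3/2}\arctan\sqrt2$ by equation (20) of Salehi et al (2024).

For kernels supported on $[0,\infty)$, which send no mass across the jump, the argument of (7) gives the minimum $\{\int_0^1(1-\sqrt s)\,ds\}^2=1/9$.

**Table 1:** Kernels at a single left boundary jump, each with its best bandwidth.

| Kernel | $B_{1,0}R$ | Relative sample size |
|---|---|---|
| Best symmetric | 0.1214 | 1 |
| Best on $[0,\infty)$ | 0.1111 | 0.915 |
| SN with $\lambda=1$ | 0.0802 | 0.661 |
| Optimal kernel (9) | 0.0625 | 0.515 |

In this setting an SN kernel beats every symmetric kernel. Preventing all leakage across the jump gives up most of the gain.

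### 3.2 Multi-dimensional case

The calculation above concerns fixed shapes. The following theorem shows that no data-dependent product kernel does better. For $d=1$ it covers all kernels.

**Theorem 1** *Assume (A1). Let $\mathcal P$ be the class of product kernels and $\mathcal P_0$ its symmetric members. Then, in mean,*

$$\begin{aligned}h^{-1}L_n(\mathcal P)&\to(d+1)\Big\{\prod_j\Lambda(\alpha_j,\beta_j)\Big\}^{1/(d+1)},\\h^{-1}L_n(\mathcal P_0)&\to(d+1)\Big\{\prod_j(\alpha_j+\beta_j)\Lambda_0\Big\}^{1/(d+1)}.\end{aligned}\tag{12}$$

*The limits are attained by products of non-random rescalings of $\kappa_{\alpha_j,\beta_j}$ and of $\kappa_{1/2,1/2}$, respectively. Consequently*

$$\Big\{\frac{225(2-\sqrt2)}{256}\Big\}^d\le e(f)=\prod_j\frac{\Lambda(\alpha_j,\beta_j)}{(\alpha_j+\beta_j)\Lambda_0}\le1.\tag{13}$$

*The left equality holds exactly when $\alpha_j\beta_j=0$ for all $j$, and the right one exactly when $\alpha_j=\beta_j$ for all $j$.*

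**Proof** See the Appendix.

**Remark 1** The density $\prod_j3(1-x_j)^2$ on $(0,1)^d$ attains the lower bound in (13). In general, the optimal shape in coordinate $j$ depends only on the ratio $\alpha_j:\beta_j$. Skewness in the interior of the support plays no role.

## 4 Finding an optimal kernel for a smooth density

Assume (A2). With $\Sigma$ ranging over positive definite matrices of determinant one, put

$$J_*=\min_{\Sigma,m}J(\Sigma,m),\qquad J_0=\min_\Sigma J(\Sigma,0).$$

If $J(\Sigma,m)=0$, taking Fourier transforms shows that $\Sigma=0$ and $m=0$. Thus $J$ is a positive definite quadratic form, and both minima are attained and positive.

Let $\kappa_E$ be the spherical Epanechnikov kernel with identity covariance, and put $R_d=R(\kappa_E)$. This kernel is proportional to $(d+4-|z|^2)_+$, and integrating it against itself shows that
$$\kappa_E(z)=\tfrac14R_d(d+4-|z|^2)_+.$$
For $J>0$ define

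$$\mathcal C(J)=\min_{\sigma>0}\Big\{\frac{\sigma^4J}{16}+\frac{R_d}{\sigma^d}\Big\}=\frac{d+4}4R_d^{4/(d+4)}\Big(\frac J{4d}\Big)^{d/(d+4)}.\tag{14}$$

The minimizer satisfies $\sigma^{d+4}=4dR_d/J$.

**Theorem 2** *Assume (A2). Let $\mathcal A$ be the class of all kernels and $\mathcal A_0$ its symmetric members. Then, in mean,*
$$h^{-4}L_n(\mathcal A)\to\mathcal C(J_*),\qquad h^{-4}L_n(\mathcal A_0)\to\mathcal C(J_0),$$
*so that $e(f)=(J_*/J_0)^{d/4}$. Each limit is attained by the density of $h\sigma\Sigma^{1/2}Z+h^2\sigma^2m/2$, where $Z\sim\kappa_E$ and $\Sigma,m,\sigma$ are the corresponding minimizers.*

**Proof** See the Appendix.

For a smooth density, the whole gain from asymmetry can therefore be obtained by a shift of order $h^2$. It remains to bound that gain.

### 4.1 One-dimensional case

For $d=1$ we have $J_*/J_0=1-\rho^2$, where $\rho$ is the correlation of $f'(X)/f(X)$ and $f''(X)/f(X)$ for $X\sim f$.

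**Theorem 3** *For $d=1$, every density satisfying (A2) has*
$$\Big|\int_\Omega\frac{f'f''}f\Big|\le\frac35\Big(\int_\Omega\frac{f'^2}f\int_\Omega\frac{f''^2}f\Big)^{1/2},\qquad\text{and hence}\qquad e(f)\ge\frac2{\sqrt5}.$$
*Neither constant can be improved.*

**Proof** See the Appendix.

**Remark 2** The nearly extremal densities in the proof rise like $(1+e^{-x})^{-3}$ and then fall very slowly. They are smoothed versions of a one-sided boundary.

**Remark 3** An SN kernel with bandwidth $h_1$ proportional to $h$ produces the optimal shift when
$$\lambda=\sqrt{\pi/8}\;h_1\,\frac{\int_\Omega f'f''/f}{\int_\Omega f'^2/f}.$$
By Lemma 1, it then needs the fraction $e(f)$ of the sample size of the normal kernel, each with its best constant $h_1/h$. This slant tends to zero with the bandwidth, unlike the fixed slant in Table 1.

### 4.2 Multi-dimensional case

One might expect the bound $(2/\sqrt5)^d$, in analogy with (13). It fails for large $d$, because a shift in one coordinate can cancel most of the bias caused by smoothing in all the others.

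**Theorem 4** *Every density satisfying (A2) has*
$$e(f)\ge\Big\{\frac4{(4+\sqrt d)^3}\Big\}^{d/4}.$$
*There is an absolute constant $C$ such that, for every $d\ge2$, some density satisfying (A2) has $e(f)\le(C/d)^{d/4}$. For this density, a non-random sequence of SN product kernels needs asymptotically at most $(C/d)^{d/4}$ times the sample size of the best symmetric kernel.*

**Proof** See the Appendix.

## 5 Conclusion and discussion

Under Hellinger loss, the benefit of skew kernels suggested by Salehi et al (2024) is real, and it has an exact limit. Under (A1), asymmetry of a product kernel saves at most about 48.5% of the sample per coordinate. Under (A2), it saves at most about 10.6% in one dimension, but it can reduce the required sample by a factor that grows faster than exponentially with $d$.

We have not closed the gap between the exponents $1/4$ and $3/8$ implied by Theorem 4. Theorem 1 does not treat non-product kernels when $d\ge2$. The optimal kernels depend on $f$, and we have not analysed plug-in versions or the clusters they would produce. Unbounded supports, signed kernels and location-dependent boundary corrections lie outside our setting.

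## Appendix

Constants $C$ may change from line to line. Put $N=nh^d$, so that $h^r=|\Omega|/(4N)$. Unmarked norms and inner products are those of $L_2(R^d)$.

To prove that non-negative variables $Y_n$ converge in mean to $c$, it suffices to show that $\limsup\mathrm EY_n\le c$ and that $P(Y_n<c-\varepsilon)\to0$ for every $\varepsilon>0$. Indeed, $\mathrm E|Y_n-c|=\mathrm EY_n-c+2\mathrm E(c-Y_n)_+$.

### Proof of Lemma 1

*The variance.* Write $\hat f=\hat f_{K_n}$ and $g=K_n*f$. Put
$$\delta=\sqrt g-\mathrm E\sqrt{\hat f},\qquad v=\mathrm E\big(\sqrt{\hat f}-\sqrt g\big)^2.$$
Then $v=2\sqrt g\,\delta$ and $\delta^2\le v$. Since $f$, $g$ and $\hat f$ all integrate to one,

$$\mathrm EL_n(K_n)=\|\sqrt g-u\|^2+\int_\Omega v+2\int_\Omega(u-\sqrt g)\delta.\tag{15}$$

Where $g>0$ we have $v\le\operatorname{Var}\hat f/g\le\|K_n\|_\infty/n\le C/N$. Elsewhere $v=0$.

Fix $x\in\Omega$. Then $g(x)\to f(x)>0$ and $N\operatorname{Var}\hat f(x)\to f(x)R(\kappa)$. The fourth central moment of $\hat f(x)$ is $O(N^{-2})$, so uniform integrability gives
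$$Nv(x)=\mathrm E\frac{N(\hat f(x)-g(x))^2}{\big(\sqrt{\hat f(x)}+\sqrt{g(x)}\big)^2}\to\frac{R(\kappa)}4.$$
In particular $\delta(x)=O(1/N)$.

By dominated convergence, $h^{-r}\int_\Omega v\to R(\kappa)$ and $\int_\Omega\delta^2=o(h^r)$. Once the first term of (15) is shown to be $O(h^r)$, the last is $o(h^r)$ by Cauchy–Schwarz. It remains to evaluate the first term. We use
$$\sqrt{g(x)}=\{\mathrm Eu(x-hZ)^2\}^{1/2},\qquad Z\sim\kappa_n.$$

*The bias in (i).* Let $\tilde u$ be a bounded non-negative Lipschitz extension of $u|_\Omega$. Replacing $u(x-hZ)$ by $\tilde u(x)1_\Omega(x-hZ)$ changes $\sqrt g$ by $O(h)$ in $L_2$. The resulting function is
$$\tilde u(x)\prod_j\Big\{F_j\Big(\frac{x_j-a_j}h\Big)-F_j\Big(\frac{x_j-b_j}h\Big)\Big\}^{1/2},$$
where $F_j$ is the distribution function of $\kappa^{(j)}$.

Write the $j$th factor as $1_{(a_j,b_j)}(x_j)+\eta_j(x_j)$. At distance $t$ from $\{a_j,b_j\}$ we have $|\eta_j|\le Ce^{-t/(Ch)}$. Expand the product. Terms with at least two factors $\eta_j$ have norm $O(h)$, and distinct terms with one such factor have inner products $O(h^2)$.

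In the term containing only $\eta_j$, substitute $x_j=a_j+ht$ and $x_j=b_j+ht$ near the two ends. Its squared norm, divided by $h$, tends to
$$\alpha_j\int(\sqrt{F_j}-1_{t>0})^2dt+\beta_j\int(\sqrt{1-F_j}-1_{t<0})^2dt=B_{\alpha_j,\beta_j}(\kappa^{(j)}).$$

*The bias in (ii).* Uniformly in $x$,
$$u(x-hZ)=u(x)-h(Z-\mathrm EZ)^\top\nabla u(x)+O\{h^2(1+|Z|^2)\}.$$
The root mean square of the first two terms together lies between $u$ and $u+Ch^2w$. Hence $|\sqrt g-u|\le Ch^2$ everywhere.

On $\Omega$, Taylor expansion of $f$ gives
$$h^{-2}(\sqrt g-u)\to\frac{\operatorname{tr}(\Sigma\nabla^2f)-m^\top\nabla f}{4u}.$$
At almost every point outside $\Omega$, the function $u$ and its first two derivatives vanish, so the limit there is zero. The mass of $g$ at distance more than one from $\Omega$ is exponentially small. Dominated convergence gives $h^{-4}\|\sqrt g-u\|^2\to J(\Sigma,m)/16$. ∎

### Proof of Lemma 2

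For $g,f\ge0$ and $\psi<1$,

$$(\sqrt g-\sqrt f)^2\ge\psi(g-f)-\frac{f\psi^2}{1-\psi},\tag{16}$$

because the difference is $\{\sqrt{(1-\psi)g}-\sqrt{f/(1-\psi)}\}^2$. When $f=0$, the inequality without its last term holds for all $\psi\le1$. We apply (16) to $\psi_n$ plus a random function that detects the sampling noise.

Choose a smooth, symmetric, compactly supported density $\tau$, so widely spread that $p=q-q*\tau$ is as close to $q$ as we wish, both uniformly and in $L_2$. Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi f\le1$ and $\int\chi f$ as close to $|\Omega|$ as we wish.

Write $p_h=h^{-d}p(\cdot/h)$, and similarly $\tau_h$. Let $\nu$ be the empirical measure minus the law of $X_1$, and put
$$\zeta(x)=\tfrac12\chi(x)\int p_h(x-x')\,\nu(dx').$$
We claim that $\sup|\zeta|=o_P(1)$ and

$$\sup_y\Big|\frac1n\sum_i\zeta(X_i+y)-\int\zeta f-\frac{p(y/h)}{2N}\int\chi f\Big|=o_P(N^{-1}),\tag{17}$$

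$$\int f\zeta^2=\frac{R(p)}{4N}\int\chi^2f^2+o_P(N^{-1}),\qquad\int f\zeta\psi_n=o_P(N^{-1}).\tag{18}$$

Granting these claims, integrate (16) with $g=\hat f_K$ and $\psi=\psi_n+\zeta$. The linear term is
$$\int\Big\{\frac1n\sum_i\psi(X_i+y)-\int\psi f\Big\}K(y)\,dy.$$
On the support of $\chi$, both $\psi$ and $\psi_n$ tend to zero uniformly in probability. Therefore
$$\int_\Omega\frac{f\psi^2}{1-\psi}=h^rQ_n+\int f\zeta^2+o_P(N^{-1}).$$
Multiplying by $h^{-r}=4N/|\Omega|$ gives (6), with errors that do not depend on $K$.

We turn to the claims. The processes involved vanish outside a fixed ball and have Lipschitz constants polynomial in $n$. It therefore suffices to control them on grids of polynomial size. Since $N$ grows as a power of $n$, Bernstein's inequality gives $\sup|\zeta|=o_P(1)$.

*Linear terms.* Put $\varphi_y=\chi f(\cdot-y)$. Then
$$\int\zeta(x)f(x-y)\,dx=\tfrac12\int\ell_y\,d\nu,\qquad\ell_y(x')=\int p_h(x-x')\varphi_y(x)\,dx.$$
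Uniformly in $y$, the function $\ell_y$ is bounded and
$$\|\ell_y\|^2\le\|q\|_1^2\,\|\varphi_y-\tau_h*\varphi_y\|^2\le Ch^r.$$
Under (A2), the last bound holds because $\tau$ is symmetric and $\varphi_y$ has bounded second derivatives. Under (A1), the difference $\varphi_y-\tau_h*\varphi_y$ is bounded, and it is $O(h)$ outside a set of volume $O(h)$.

Bernstein's inequality now yields

$$\sup_y\Big|\int\zeta(x)f(x-y)\,dx\Big|=O_P\Big(\sqrt{\frac{\log n}{nN}}+\frac{\log n}n\Big)=o_P(N^{-1}).\tag{19}$$

Also, $\int f\zeta\psi_n$ has mean zero and variance at most $Cn^{-1}\|\chi f\psi_n\|^2=O\{1/(nN)\}$. This proves the second part of (18).

*Quadratic terms.* Suppose that $|k(x,x')|\le Ch^{-d}1\{|x+y-x'|\le Ch\}$ for some $y$. Let $\bar k$ be $k$ centred in each argument. Since $f$ is bounded, $\bar k-k$ is bounded. Thus

$$\iint k\,d\nu\,d\nu=\frac1{n^2}\sum_ik(X_i,X_i)+U+O(n^{-1}),\qquad U=\frac1{n^2}\sum_{i\ne j}\bar k(X_i,X_j).\tag{20}$$

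The randomization and Khinchin inequalities for degenerate $U$-statistics (de la Peña and Giné, 1999, Chapter 3) give, for every integer $l\ge1$,
$$\mathrm E\Big|\sum_{i\ne j}\bar k(X_i,X_j)\Big|^{2l}\le C_l\,\mathrm E\Big\{\sum_{i\ne j}\bar k(X_i,X_j)^2\Big\}^l.$$
The sum of squares is at most $Cn^2+Ch^{-2d}\sum_iM_i$, where $M_i$ counts the indices $j\ne i$ with $|X_i+y-X_j|\le Ch$. Given $X_i$, this count is binomial with mean at most $CN$, so $(\mathrm EM_i^l)^{1/l}\le C_lN$. It follows that
$$(\mathrm E|U|^{2l})^{1/(2l)}\le C_lh^{d/2}/N.$$
Taking $l$ large shows that $U=o_P(N^{-1})$ uniformly over any polynomial number of such functions $k$.

Take first $k(x,x')=\chi(x+y)p_h(x+y-x')$. The left side of (20) is $2\int\zeta(x+y)\,\nu(dx)$. The diagonal term is
$$\frac{p(y/h)}N\cdot\frac1n\sum_i\chi(X_i+y)=\frac{p(y/h)}N\int\chi f+o_P(N^{-1}),$$
uniformly in $y$, because $p(y/h)$ vanishes unless $|y|\le Ch$. Together with (19), this proves (17).

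Finally take $k(x,x')=\int f(t)\chi(t)^2p_h(t-x)p_h(t-x')\,dt$. The left side of (20) is $4\int f\zeta^2$, and $N$ times the diagonal term tends in probability to $R(p)\int\chi^2f^2$. This completes (18). ∎

### Proof of Theorem 1

Write $\Lambda_j=\Lambda(\alpha_j,\beta_j)$ and $\Pi=(\prod_j\Lambda_j)^{1/(d+1)}$. By (7) and the arithmetic–geometric mean inequality,

$$\sum_jB_{\alpha_j,\beta_j}(\kappa^{(j)})+\prod_jR(\kappa^{(j)})\ge(d+1)\Pi.\tag{21}$$

Stretching $\kappa_{\alpha_j,\beta_j}$ by $\Pi/\sqrt{\Lambda_j}$ makes all $d+1$ terms equal to $\Pi$. Lemma 1 then gives the upper bound. The lower bound takes three steps.

*Step 1: test functions.* Fix $T,M>0$. Let $\omega_j\ge0$ be bounded, zero outside $(-T,T)$, and monotone on each open half-line. Denote its restrictions to the positive and negative half-lines, extended by zero, by $\omega_j^+$ and $\omega_j^-$. We require $\omega_j^+=0$ if $\alpha_j=0$, and $\omega_j^-=0$ if $\beta_j=0$. Set
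$$\psi_n(x)=1_{\Omega^c}(x)-\sum_j\Big\{\omega_j^+\Big(\frac{x_j-a_j}h\Big)+\omega_j^-\Big(\frac{x_j-b_j}h\Big)\Big\}.$$
These functions satisfy the conditions of Lemma 2. The boundary layers overlap in volume $O(h^2)$, so $Q_n\to\sum_jS_j$, where
$$S_j=\alpha_j\int_0^\infty\frac{\omega_j^2}{1+\omega_j}+\beta_j\int_{-\infty}^0\frac{\omega_j^2}{1+\omega_j}.$$
Define
$$G_j(z)=\int_0^z(\beta_j+\alpha_j\omega_j)\quad(z\ge0),\qquad G_j(z)=\int_z^0(\alpha_j+\beta_j\omega_j)\quad(z\le0).$$
We claim that, uniformly in $z\in R^d$,

$$\Gamma_n(z)\ge\sum_j\min\{G_j(z_j),M\}-o_P(1).\tag{22}$$

Take $M'\ge T$, and let $\bar z$ be $z$ with each coordinate clipped to $[-M',M']$. Since $\Omega$ is a box,
$$1_{\Omega^c}(X_i+hz)\ge1_{\Omega^c}(X_i+h\bar z).$$
After this replacement, each term is a mixture, of bounded total weight, of indicators of boxes or complements of boxes with probability $O(h)$.

The empirical frequencies of all such sets are within $o_P(h)$ of their probabilities. To see this, bracket the boxes by boxes with vertices in $n^{-1}\mathbb Z^d$ and apply Bernstein's inequality, using $nh/\log n\to\infty$. Hence $\Gamma_n(z)$ is at least $-o_P(1)$ plus the sum over $j$ of
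$$\begin{aligned}&\beta_j\max(\bar z_j,0)+\alpha_j\max(-\bar z_j,0)\\&+\int\omega_j^+(t)\{f_j(a_j+ht)-f_j(a_j+h(t-z_j))\}\,dt\\&+\int\omega_j^-(t)\{f_j(b_j+ht)-f_j(b_j+h(t-z_j))\}\,dt.\end{aligned}$$

There are three cases for this expression.

- If $|z_j|\le M'$, it tends uniformly to $G_j(z_j)$.
- If $z_j>M'$ and $\beta_j>0$, it is at least $\beta_jM'-\|f_j\|_\infty\int\omega_j$, which exceeds $M$ when $M'$ is large.
- If $z_j>M'$ and $\beta_j=0$, it equals $\int\omega_j^+(t)f_j(a_j+ht)\,dt=G_j(z_j)+o(1)$.

The range $z_j<-M'$ is the mirror image. This proves (22).

*Step 2: duality.* Let $\mu=(\mu_1,\dots,\mu_d)$ be probability measures on the compact line $[-\infty,\infty]$. Extend $\min(G_j,M)$ and $q$ by continuity. The functional
$$\mathcal T(\mu)=\sum_j\Big\{\int\min(G_j,M)\,d\mu_j-S_j\Big\}+2\int q\,d(\mu_1\otimes\dots\otimes\mu_d)-R(q)$$
is weakly continuous. We show that, for every $\mu$, its supremum over $T,M,\omega_j,q$ is at least $(d+1)\Pi$.

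Put $F_j(t)=\mu_j([-\infty,t])$. By Fubini's theorem,
$$\begin{aligned}\int G_j\,d\mu_j-S_j={}&\int_0^\infty\Big\{(\beta_j+\alpha_j\omega_j)(1-F_j)-\frac{\alpha_j\omega_j^2}{1+\omega_j}\Big\}\\&+\int_{-\infty}^0\Big\{(\alpha_j+\beta_j\omega_j)F_j-\frac{\beta_j\omega_j^2}{1+\omega_j}\Big\}.\end{aligned}$$
The function $\omega(1-s)-\omega^2/(1+\omega)$ increases from $0$ to $(1-\sqrt s)^2$ as $\omega$ runs from $0$ to $s^{-1/2}-1$. We therefore take
$$\omega_j=\min(T,F_j^{-1/2}-1)\ \text{ on }(0,T),\qquad\omega_j=\min\{T,(1-F_j)^{-1/2}-1\}\ \text{ on }(-T,0),$$
omitting a part whose coefficient is zero.

As $M\to\infty$ and then $T\to\infty$, the $j$th term of $\mathcal T$ tends to the value of (4) at $F_j$, by monotone convergence. That value is infinite if $\mu_j$ charges $\pm\infty$.

If no $\mu_j$ charges $\pm\infty$, consider the supremum over $q$ of the last two terms. It is infinite unless the product measure has a square-integrable density. In that case the marginals have densities $\kappa^{(j)}$, and the supremum equals $\prod_jR(\kappa^{(j)})$. Now (21) applies.

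*Step 3: compactness.* The space of tuples $\mu$ is weakly compact. By Step 2, there are finitely many functionals $\mathcal T$ whose maximum exceeds $(d+1)\Pi-\varepsilon$ at every $\mu$.

Apply Lemma 2 and (22) to each of them. For a product kernel $K$, take $\mu_j$ to be the law of $Y_j/h$, where $Y\sim K$. With probability tending to one, every product kernel then satisfies
$$h^{-1}L_n(K)\ge(d+1)\Pi-3\varepsilon.$$

For $\mathcal P_0$, restrict to the closed set of symmetric measures $\mu_j$. By Section 3.1, inequality (21) holds there with $(\alpha_j+\beta_j)\Lambda_0$ in place of $\Lambda_j$, and rescalings of $\kappa_{1/2,1/2}$ attain it. The rest of the argument is unchanged. Finally, (13) and its equality cases follow from (3), (10) and (11). ∎

### Proof of Theorem 2

The upper bounds follow from Lemma 1(ii) and (14). Consider the lower bound for $\mathcal A$. A linear change of variables of determinant one preserves the problem, so we may assume that the minimizer is $(I,m)$.

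Put $J=J_*$ and $\gamma_0=(\Delta f-m^\top\nabla f)/f$ on $\Omega$. Then $\int f\gamma_0^2=J$, and the first-order conditions for the minimum are

$$\int\gamma_0\nabla f=0,\qquad\int\gamma_0\nabla^2f=\frac JdI.\tag{23}$$

The multiplier $J/d$ is found by taking the trace. These are finitely many continuous linear constraints in $L_2(f)$, a space in which $C_c^\infty(\Omega)$ is dense. Hence, for $0<\eta<1$, some $\gamma\in C_c^\infty(\Omega)$ satisfies (23) exactly and has $\int f\gamma^2\le J+\eta$. Taylor expansion gives

$$\mathrm E\gamma(X+y)-\mathrm E\gamma(X)=\frac J{2d}|y|^2+o(|y|^2).\tag{24}$$

Let $\theta(x)=\min\{1,\operatorname{dist}(x,\Omega)\}$. The function $\mathrm E\theta(X+y)$ is continuous and equals one for large $|y|$. It is positive for $y\ne0$, because points of $\Omega$ that nearly maximize $x^\top y$ are moved outside the closure of $\Omega$. So there are $\delta,M>0$ such that, for all $y$,
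$$\mathrm E(\gamma+M\theta)(X+y)-\mathrm E\gamma(X)\ge(1-\eta)\frac J{2d}\min(|y|^2,\delta^2).$$

Let $\sigma$ be the minimizer in (14). Apply Lemma 2 with
$$\psi_n=\tfrac14h^2\sigma^2(\gamma+M\theta),\qquad q(z)=\sigma^{-d}\kappa_E(z/\sigma).$$
Write $A=R(q)=R_d\sigma^{-d}$, so that $\sigma^4J=4dA$.

The function $\gamma+M\theta$ is Lipschitz and constant outside a compact set. By Hoeffding's inequality on a grid, its translated sample means are uniformly within $O_P(\sqrt{\log n/n})=o_P(h^2)$ of their expectations. Therefore, uniformly in $z$,
$$\Gamma_n(z)\ge(1-\eta)\frac A{2\sigma^2}\min(|z|^2,\delta^2h^{-2})-o_P(1).$$
On the other hand,
$$2q(z)=\frac A{2\sigma^2}\{(d+4)\sigma^2-|z|^2\}_+.$$
Thus $\Gamma_n+2q\ge(1-\eta)(d+4)A/2-o_P(1)$ everywhere. Also $\lim Q_n\le\sigma^4(J+\eta)/16$.

As $\eta$ and $\varepsilon$ tend to zero, the lower bound in (6) tends to
$$\frac{(d+4)A}2-\frac{dA}4-A=\frac{(d+4)A}4=\mathcal C(J).$$

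For $\mathcal A_0$, use the minimizer defining $J_0$. The first condition in (23) may now fail, which adds a linear term to (24). For symmetric $K$, however, only the even part of $\Gamma_n$ enters (6). The linear term cancels, and the same argument applies. ∎

### Proof of Theorem 3

Integrate the derivative of $u'^3/(u+\varepsilon)$ and let $\varepsilon\downarrow0$. Since $w$ is bounded, dominated convergence gives $\|w\|^2=3\langle w,u''\rangle$.

Put $H=u''+w$, $a=\|u''\|^2$ and $b=\langle w,u''\rangle$. Then
$$\|H\|^2=a+5b,\qquad\langle H,u''\rangle=a+b.$$
We have $J_0=4\|H\|^2$ and $J_*=4\min_m\|H-mu'\|^2$. Since $u'$ is orthogonal to $u''$, projection onto $u''$ gives
$$\frac{J_*}{J_0}\ge\frac{(a+b)^2}{a(a+5b)}=\frac{16}{25}+\frac{(3a-5b)^2}{25a(a+5b)}\ge\frac{16}{25}.$$
Hence $|\rho|\le3/5$ and $e(f)\ge(16/25)^{1/4}=2/\sqrt5$.

For sharpness, let $s=(1+e^{-x})^{-1}$ and $f_0=s^3$. Then
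$$f_0'/f_0=3(1-s),\qquad f_0''/f_0=3(1-s)(3-4s),\qquad dx=\frac{ds}{s(1-s)}.$$
Direct integration gives
$$\int\frac{f_0'^2}{f_0}=\frac34,\qquad\int\frac{f_0'f_0''}{f_0}=\frac9{20},\qquad\int\frac{f_0''^2}{f_0}=\frac34,$$
so the ratio defining $\rho$ equals $3/5$.

The function $f_0$ is not integrable, so we truncate it. Let $\vartheta\in C_c^\infty$ be non-negative and equal to one near zero. Put $u_0=\sqrt{f_0}$ and $u_T=u_0\vartheta(\cdot/T)$.

Expand $u_T'$, $u_T''$ and $u_T'^2/u_T$ by the product rule. Since $\vartheta'^2/\vartheta$ is bounded, every term containing a derivative of the cutoff is $O(1/T)$ on an interval of length $O(T)$. These three functions therefore converge in $L_2$ to their counterparts for $u_0$. The densities $u_T^2/\|u_T\|^2$ satisfy (A2) and have $\rho\to3/5$. ∎

### Proof of Theorem 4

*The lower bound.* Again assume that the minimizer for $J_*$ is $(I,m)$. On $\Omega$, put
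$$H=\Delta u+w,\qquad V=\nabla^2u-\frac{\nabla u\nabla u^\top}u,\qquad S=-\int_\Omega\frac{\nabla u^\top V\nabla u}u.$$
With the Frobenius norm for matrices, $|S|\le\|V\|\,\|w\|$.

Integrating the divergence of $|\nabla u|^2\nabla u/(u+\varepsilon)$ and letting $\varepsilon\downarrow0$ gives $\langle w,H\rangle=2S$. Plancherel's identity gives
$$\|\Delta u\|^2=\|\nabla^2u\|^2=\|V\|^2-2S+\|w\|^2.$$
Combining the two identities,
$$\langle\Delta u,H\rangle=\|V\|^2,\qquad\|H\|^2=\|V\|^2+2S.$$

Since $H=\operatorname{tr}V+2w$, we also have
$$2\|w\|^2=2S-\langle w,\operatorname{tr}V\rangle\le(2+\sqrt d)\|V\|\,\|w\|.$$
It follows that
$$\|H\|^2\le(3+\sqrt d)\|V\|^2,\qquad\|\Delta u\|\le\|V\|+\|w\|\le\tfrac12(4+\sqrt d)\|V\|.$$
Now $J_0\le4\|H\|^2$, $J_*=4\|H-m^\top\nabla u\|^2$, and $m^\top\nabla u$ is orthogonal to $\Delta u$. Therefore
$$\frac{J_*}{J_0}\ge\frac{\|V\|^4}{\|\Delta u\|^2\|H\|^2}\ge\frac4{(4+\sqrt d)^3}.$$

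*The example.* In this part all constants are absolute. Write points as $(t,x)\in R\times R^{d-1}$. Fix a density $g$ with $\sqrt g\in C_c^\infty((1,2))$. Let $\phi_t$ be the $N(0,2tI_{d-1})$ density, and put
$$f_0(t,x)=g(t)\phi_t(x).$$
The heat equation $\partial_t\phi_t=\Delta_x\phi_t$ gives
$$\int\frac{(\Delta_xf_0-\partial_tf_0)^2}{f_0}=\int\frac{g'^2}g\le C.$$

Given $t$, the variable $|x|^2/(2t)$ is $\chi^2_{d-1}$. Hence
$$\partial_t\log\phi_t=\frac{|x|^2-2(d-1)t}{4t^2}$$
has fourth moment $O(d^2)$, and $\partial_t^2\log\phi_t$ has second moment $O(d^2)$, uniformly for $t\in[1,2]$. It follows that $\int(\partial_t^2f_0)^2/f_0\le Cd^2$.

Choose
$$\Sigma=d^{1/d}\operatorname{diag}(1/d,1,\dots,1),\qquad m=d^{1/d}(1,0,\dots,0)^\top.$$
Then $\det\Sigma=1$, and $J(\Sigma,m)\le C$ for $f_0$.

Next let $\gamma(t,x)=|x|^2-2(d-1)t+t^2$. Then $\nabla^2\gamma=2I_d$ and $\int\gamma^2f_0\le Cd$.

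Multiply $\sqrt{f_0}$ by a cutoff $\vartheta(x/T)$, square and normalize, to obtain a density $f$ satisfying (A2). As in the previous proof, expand the derivatives by the product rule. Terms containing derivatives of the cutoff have $L_2$ norm tending to zero, since $\sqrt{f_0}$ and its gradient are square-integrable. So $J(\Sigma,m)$ and $\int\gamma^2f$ converge to their values for $f_0$, and both bounds hold for $f$ when $T$ is large.

For any positive definite $\Sigma'$ of determinant one, integration by parts and Cauchy–Schwarz give
$$2d\le2\operatorname{tr}\Sigma'=\int\gamma\operatorname{tr}(\Sigma'\nabla^2f)\le\{Cd\,J(\Sigma',0)\}^{1/2}.$$
Thus $J_0\ge d/C$, while $J_*\le C$. Theorem 2 gives $e(f)\le(C/d)^{d/4}$.

*Realization by SN kernels.* The matrix $\Sigma$ is diagonal. Take SN factors with bandwidths $h\sigma\Sigma_{jj}^{1/2}$ and slants
$$\lambda_j=\sqrt{\pi/8}\;h\sigma m_j\Sigma_{jj}^{-1/2}.$$
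By Lemma 1(ii), their normalized risk tends to $\sigma^4J(\Sigma,m)/16+(4\pi)^{-d/2}\sigma^{-d}$. After optimizing $\sigma$, their sample size relative to the best symmetric kernel is
$$\frac{(4\pi)^{-d/2}}{R_d}\Big\{\frac{J(\Sigma,m)}{J_0}\Big\}^{d/4}.$$
Jensen's inequality and the maximum entropy property of the normal law give
$$R_d\ge\exp\int\kappa_E\log\kappa_E\ge(2\pi e)^{-d/2}.$$
The ratio is therefore at most $(C/d)^{d/4}$. ∎

## References

Azzalini, A., Torelli, N.: Clustering via nonparametric density estimation. Statistics and Computing **17**, 71–80 (2007)

Bobkov, S.G.: Fisher-type information involving higher order derivatives. arXiv:2412.10200 (2024)

Cline, D.B.H.: Admissible kernel estimators of a multivariate density. Ann. Statist. **16**, 1421–1427 (1988)

Cline, D.B.H., Hart, J.D.: Kernel estimation of densities with discontinuities or discontinuous derivatives. Statistics **22**, 69–84 (1991)

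de la Peña, V.H., Giné, E.: Decoupling: From Dependence to Independence. Springer, New York (1999)

Devroye, L.: Asymptotic performance bounds for the kernel estimate. Ann. Statist. **16**, 1162–1179 (1988)

Devroye, L., Penrod, C.S.: Distribution-free lower bounds in density estimation. Ann. Statist. **12**, 1250–1262 (1984)

Epanechnikov, V.A.: Non-parametric estimation of a multivariate probability density. Theory Probab. Appl. **14**, 153–158 (1969)

Gianazza, U., Savaré, G., Toscani, G.: The Wasserstein gradient flow of the Fisher information and the quantum drift-diffusion equation. Arch. Ration. Mech. Anal. **194**, 133–220 (2009)

Hall, P.: On Kullback–Leibler loss and density estimation. Ann. Statist. **15**, 1491–1519 (1987)

Kanazawa, Y.: Hellinger distance and Kullback–Leibler loss for the kernel density estimator. Statist. Probab. Lett. **18**, 315–321 (1993)

McKean, H.P.: Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. Arch. Ration. Mech. Anal. **21**, 343–367 (1966)

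Modica, L., Mortola, S.: Un esempio di Γ-convergenza. Boll. Un. Mat. Ital. B **14**, 285–299 (1977)

Nguyen, X., Wainwright, M.J., Jordan, M.I.: Estimating divergence functionals and the likelihood ratio by convex risk minimization. IEEE Trans. Inform. Theory **56**, 5847–5861 (2010)

Salehi, M., Bekker, A., Arashi, M.: A semi-parametric density estimation with application in clustering. Version of March 14 (2024)

van Eeden, C.: Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous. Ann. Inst. Statist. Math. **37**, 461–472 (1985)
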